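# A Logarithmic Depth Threshold and a Depth Hierarchy for In-Context Learning of Hermite Teachers with Bilinear Transformers

Claude

*Autonomous unpublished manuscript*

## Abstract

Three bilinear Transformer blocks of linear width learn quadratic functions of Gaussian inputs in context, while two blocks need quadratic width. Does constant depth still give linear width for higher-degree targets with only $O(d)$ neurons? We show that it need not. Our targets have $\lfloor d/2\rfloor$ random orthonormal neurons, a Hermite activation of fixed degree $k\ge3$, and squared amplitudes following Zipf's law. With polynomially long context, reaching a fixed relative risk below one takes $\Theta(\log d)$ blocks at every width between $Cd$ and $d^{\lceil k/2\rceil-\eta}$, for fixed $\eta>0$. At each sufficiently large constant depth it takes width $\Theta(d^{\lceil k/2\rceil})$. The lower bounds allow arbitrary real weights and every context length. We also show that a single block can save any power of $d$. For odd $k$ and every $L\ge\lceil\log_2k\rceil+3$, we design a one-neuron prior on which $L$ blocks need width $\Omega(d^{(k+1)/2})$, whereas $L+1$ blocks of width $2d+O(k)$ succeed with long enough context. Taking $k\approx d$ makes this gap exponential.

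## 1 Introduction

In in-context learning (ICL), a fixed network infers a function from examples and evaluates it at a query. For nonlinear functions, the token width this takes can depend strongly on depth. In the bilinear Transformer of Sun et al. (2026), quadratic regression on $\mathbb R^d$ needs width $\Theta(d^2)$ with two blocks and $\Theta(d)$ with three (Anonymous, 2027).

For quadratic targets that separation cannot go further, because the input already occupies $d$ coordinates. We ask how far it extends at higher degree. Can more than three blocks be needed to reach linear width? Can one block save more than a factor of $d$?

We study two-layer teacher networks with at most $d/2$ neurons. At fixed degree, a known teacher can be evaluated with constant depth and width $O(d)$. Any further cost is therefore a cost of learning it from the prompt.

This cost can be large. A narrow network has too few ways to respond *linearly* to a new neuron, so it must learn the neuron through terms of higher order in its amplitude. With $L$ blocks, such terms can track the amplitude over only $O(L)$ dyadic scales. A wide network can respond linearly and avoids the restriction.

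**Our contributions.** All results concern Gaussian inputs and the bilinear architecture of Section 2.

- **A logarithmic depth threshold.** For Zipf amplitudes and widths between $Cd$ and $d^{\lceil k/2\rceil-\eta}$, the best $L$-block network explains a fraction $\Theta(\min\{1,L/\log d\})$ of the variance. This holds for $L$ above a constant and polynomially long context (Theorem 3.1 and Corollary 3.2).
- **A separation at every sufficiently large depth.** For specially chosen one-neuron priors and long context, one extra block reduces the width to $O(d)$ from any prescribed power of $d$. With growing degree and depth, it reduces it from $e^{\Omega(d)}$ (Theorem 3.3).
- **A shortcut for equal amplitudes.** With long context, four blocks learn equal-amplitude cubic teachers to fixed risk at width $d^{2\omega/3+o(1)}$, where $\omega$ is the matrix multiplication exponent (Proposition 6.1). Zipf amplitudes require width $\Omega(d^2)$ at that depth.

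### 1.1 Related work

**The closest depth–width comparison.** We use the architecture and risk of Anonymous (2027), who sharpen the one-block bottleneck of Sun et al. (2026). Their lower bound confines the output of two blocks to a small function space and uses a Gaussian prior. Ours confines a derivative of the output, which is possible at every depth.

**Other depth lower bounds.** Polynomial degree yields depth lower bounds for ill-conditioned linear regression (Gatmiry et al., 2024) and for exact execution of updates (Roy & Karmakar, 2026). Degree alone cannot give our separations, since wider networks of the same depth solve our tasks. Depth hierarchies are known at finite precision for function composition (Chen et al., 2024) and formal languages (Yang et al., 2025). We allow exact real arithmetic and use independent regression examples. Bordelon et al. (2026) derive depth scaling laws from the input spectrum, whereas our inputs are isotropic.

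**Teachers and tools.** Ren et al. (2025) analyze gradient training on orthogonal teachers with power-law amplitudes. Oko et al. (2024) and Gu et al. (2026) study single-index ICL. Our proofs borrow reverse-mode differentiation (Baur & Strassen, 1983), the orthogonal decomposition of Efron & Stein (1981), and oscillation through composition (Telgarsky, 2016). The narrow construction combines a spectral method on transformed labels (Chen & Meka, 2020), phase estimation (Kitaev, 1995), and the hashing of frequencies into buckets (Hassanieh et al., 2012).

## 2 Problem Setup

### 2.1 Teacher task distribution

Fix $k\ge3$ and write $\bar k=\lceil k/2\rceil$. Norms and inner products of functions are taken in $L^2(\mathcal N(0,I_d))$. Let $h_k$ be the Hermite polynomial of degree $k$ with unit norm, and put
$$H_v(x)=|v|^k\,h_k(v\cdot x/|v|).$$
This is a polynomial in $v\cdot x$ and $|v|^2$.

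We use the following standard facts (Janson, 1997). The map $v^{\otimes k}\mapsto H_v$ extends to a linear isometry $\mathcal H$ on symmetric $k$-tensors, so $\langle H_v,H_{v'}\rangle=(v\cdot v')^k$. For a polynomial $F$ and standard Gaussian $q$,
$$\langle F,\mathcal H(T)\rangle=\frac{\mathbb E\langle\nabla^kF(q),T\rangle}{\sqrt{k!}},\qquad \mathbb E|\nabla^kF(q)|^2\le(\deg F)^k\|F\|^2.\tag{1}$$
Hypercontractivity states that $\|F\|_{L^s}\le(s-1)^{(\deg F)/2}\|F\|$ for $s\ge2$.

A *teacher prior* draws
$$f=\sum_{j=1}^r a_jH_{u_j},\qquad 1\le r\le d/2.\tag{2}$$
Here $(u_j)$ is a uniformly random orthonormal frame. The amplitudes $a_j$ are independent of the frame and of each other, with a common compactly supported law $\nu\neq\delta_0$. The task variance is $V=r\,\mathbb Ea^2$. Inputs $x_1,\dots,x_n,q$ are independent standard Gaussians, and $y_i=f(x_i)$.

The *Zipf prior* has $r=\lfloor d/2\rfloor$ and $a=\pm t^{-1/2}$, with a uniform sign and $t$ uniform on $[1,r+1]$. Its $j$th largest squared amplitude is typically of order $1/j$, and $V=\log(r+1)$.

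### 2.2 Protected-label bilinear Transformer

A token has $w\ge d+1$ features and one label coordinate. Context tokens start as $(1,x_i,0,\dots,0,y_i)$ and the query as $(1,q,0,\dots,0,0)$. Block $\ell$ maps each token by $z\mapsto B_\ell F_\ell(z)$, where
$$F_\ell(z)=z+(W_{0,\ell}z)\odot(W_{1,\ell}z),\qquad B_\ell=I+P_\ell\Big(\frac1n\sum_{i=1}^nF_\ell(z_i)F_\ell(z_i)^\top\Big)Q_\ell.\tag{3}$$
The label row and column of each $W_{j,\ell}$ vanish. All other weights are unrestricted and may depend on $d$, $n$ and the prior. The prediction $\hat f(q)$ is minus the final query label.

Our constructions use two instructions.

- **Feed-forward:** add to each feature a product of two linear forms in the features.
- **Attention:** given lists $\mathsf a,\mathsf b,\mathsf c$ of linear forms in the token, add $\mathbb E_n[\mathsf a\mathsf b^\top]\mathsf c$ to chosen coordinates. Here $\mathbb E_n$ is the context average.

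With the constant coordinate, these can copy the label into a feature, erase a register, or write the output, each in $O(1)$ blocks.

The *population network* replaces $\mathbb E_n$ by expectation over $x$. A fixed network's output is a polynomial in $q$, the task and finitely many empirical input moments. These moments converge in every $L^s$, so its risk tends to the population risk as $n\to\infty$.

### 2.3 Relative risk

The relative risk is $\mathcal R=\mathbb E\|\hat f-f\|^2/V$. Let $\mathcal R^\star(L,w,n)$ be its infimum over networks with $L$ blocks and width $w$. It is nonincreasing in $L$ and $w$.

## 3 The Depth Thresholds

**Theorem 3.1 (Logarithmic threshold).** *Fix $k\ge3$ and $\eta,\varepsilon\in(0,1)$. There is $C=C(k,\eta,\varepsilon)$ such that the following hold for the Zipf prior and all large $d$.*

1. *For all $L,n\ge1$ and $w\le d^{\bar k-\eta}$,*
$$\mathcal R^\star(L,w,n)\ge1-\frac{CL}{\log d}.$$
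2. *Let $J\in[2,r]$ be a power of two and let $n\ge d^C$. Some network with at most $C\log J$ blocks and width at most $Cd$ has*
$$\mathcal R\le1-\frac{(1-\varepsilon)\log J-C}{\log(r+1)}.$$
3. *A network with $O_k(1)$ blocks and width $O_k(d^{\bar k})$ has risk $O_k(d^k/n)$. This part holds for every teacher prior.*

**Corollary 3.2 (Fixed-error depth and width).** *In the setting of Theorem 3.1 there is $C_0$ with the following properties for $n\ge d^{C_0}$. Uniformly over $C_0d\le w\le d^{\bar k-\eta}$ and $L\ge C_0$,*
$$1-\mathcal R^\star(L,w,n)=\Theta\big(\min\{1,L/\log d\}\big).$$
*At these widths, the least depth reaching risk $\varepsilon$ is $\Theta(\log d)$. At each fixed $L\ge C_0$, the least width reaching risk $\varepsilon$ is $\Theta(d^{\bar k})$, with constants depending on $L$.*

*Proof.* For the first two claims, use part 1, and apply part 2 with $\varepsilon/2$ and the largest power of two $J\le\min\{r,e^{L/C}\}$. The last claim follows from part 3, Proposition 4.2 and Lemma 4.3. □

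At $k=2$, three blocks of width $2d+5$ learn the same prior, because the estimator of Anonymous (2027) is unbiased for every quadratic. Passing to a cubic activation thus raises the depth needed for linear width from a constant to $\Theta(\log d)$.

**Theorem 3.3 (One-block separations).** *Let $k\ge3$ be odd, $L\ge\lceil\log_2k\rceil+3$, and $\varepsilon\in(0,1/2)$. There is a finitely supported law $\nu$, independent of $d$, whose one-neuron teacher prior has the following properties.*

1. *A network with $L+1$ blocks and width $2d+O(k)$ has risk tending to zero as $n\to\infty$. So does some $L$-block network of finite width.*
2. *If an $L$-block network has risk at most $1-2\varepsilon$ at some context length, then*
$$w+1\ge\varepsilon L^{-1/2}(4/3)^{\min\{k,d\}/2}.$$
*For $d\ge d_0(k,\varepsilon)$ it also satisfies $w\ge c(k,L,\varepsilon)\,d^{(k+1)/2}$, with $c>0$.*

For fixed $k$ and large enough $L$, Theorem 3.1(3) shows that no teacher prior has a gap of larger order. For odd $k\in\{d,d+1\}$ and $L=\lceil\log_2k\rceil+3$, one block reduces the width from $e^{\Omega(d)}$ to $O(d)$.

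## 4 Why shallow networks require large width

The task reaches the query only through $B=(B_1,\dots,B_L)$. Write $\hat f=\Phi_B$. Although $\Phi_B$ is a complicated function of $B$, its first variations are constrained.

**Lemma 4.1 (First variations).** *Fix $B$. All directional derivatives $\dot\Phi$ of $\Phi_B$ with respect to $B$ lie in one function space of dimension at most $L(w+1)^2$. For each $q$, their tensors $\nabla^k\dot\Phi(q)$ lie in a subspace $\mathcal V_{B,q}$ of dimension at most*
$$\Delta=(k+1)L(w+1)d^{\lfloor k/2\rfloor}.$$

*Proof.* Let $\alpha_\ell(q)$ be the query state entering attention $\ell$. Let $\beta_\ell(q)$ be the gradient of the output with respect to the state leaving that attention. Both are polynomials in $q$ determined by $B$. By the chain rule,
$$\dot\Phi(q)=\sum_{\ell}\sum_{b,c}(\dot B_\ell)_{bc}\,\beta_{\ell,b}(q)\,\alpha_{\ell,c}(q).$$
This proves the first claim. By Leibniz's rule,
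$$\nabla^k\dot\Phi(q)=\sum_\ell\sum_{i=0}^k\binom ki\sum_{b,c}(\dot B_\ell)_{bc}\operatorname{Sym}\big(\nabla^{k-i}\beta_{\ell,b}(q)\otimes\nabla^i\alpha_{\ell,c}(q)\big).$$
For $i\le k/2$, the $(\ell,i)$ term lies in the span of the tensors $\operatorname{Sym}(\nabla^{k-i}\beta_{\ell,b}(q)\otimes T)$, where $T$ ranges over the coordinate $i$-tensors. There are $(w+1)d^i$ of these. For $i>k/2$, exchange the roles of $\alpha$ and $\beta$. Summing over $\ell$ and $i$ gives $\Delta$. The spanning tensors are polynomial in $(B,q)$, so the projection onto their span is measurable. □

The price of a missing linear response is measured by
$$\delta_\nu(D)=\inf\Big\{\frac{\mathbb E\,p(a)^2}{\mathbb Ea^2}:\ p\text{ a polynomial},\ \deg p\le D,\ p'(0)=1\Big\}.\tag{4}$$
This is the least relative error in approximating $a$ by a polynomial of degree at most $D$ with no linear term. For symmetric $\nu$, the even and odd parts of $p$ are orthogonal, so odd $p$ suffice.

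**Proposition 4.2 (General lower bound).** *There is $C_k>1$ such that, for every teacher prior and every $n$, every $L$-block network of width $w$ satisfies*
$$\mathcal R\ \ge\ \delta_\nu(6^L/2)\left[1-\frac{3k^2}{d}-\sqrt{\frac{C_k^L\,w}{d^{\bar k}}}\right]_+^2.\tag{5}$$

*Proof.* **Degrees.** After one block, all tokens have degree at most 3 in the labels. Each further block multiplies this degree by at most 6. For fixed inputs and directions, $\hat f$ therefore has degree at most $D=6^L/2$ in the amplitudes. Its degree in $q$ is at most $2^L$.

Put $\delta=\delta_\nu(D)$. We may assume $\mathcal R<\delta$ and $d>3k^2$, since otherwise (5) is trivial.

**Small risk forces a linear response.** For a Hilbert-space-valued polynomial $p$ of degree at most $D$, apply (4) to each coordinate of $p-\mathbb Ep(a)$. This gives
$$\operatorname{Var}p(a)\ge\delta\,\mathbb Ea^2\,\|p'(0)\|^2.\tag{6}$$
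Fix the context inputs and the directions. Take the Efron–Stein decomposition $e=\sum_{S\subseteq[r]}e_S$ of $e=\hat f-f$ in the independent amplitudes. Its terms are orthogonal, and they vanish for $|S|>D$. Hence
$$\sum_j\operatorname{Var}_{a_j}(\mathbb E_{a_{-j}}e)=\sum_j\mathbb E_a\|e_{\{j\}}\|^2\le\mathbb E_a\|e\|^2,$$
$$\sum_j\mathbb E_a\operatorname{Var}_{a_j}(e)=\sum_S|S|\,\mathbb E_a\|e_S\|^2\le D\,\mathbb E_a\|e\|^2.$$
Let $j$ be uniform on $[r]$, and set $\dot f=\partial_{a_j}\hat f\,|_{a_j=0}$. The corresponding derivative of $e$ is $\dot f-H_{u_j}$. Apply (6) to both displays and average over the remaining randomness:
$$\mathbb E\|\mathbb E_a\dot f-H_{u_j}\|^2\le\mathcal R/\delta,\qquad\mathbb E\|\dot f-H_{u_j}\|^2\le D\mathcal R/\delta.\tag{7}$$
The second bound implies $\mathbb E\|\dot f\|^2\le4D$.

**A test tensor.** Given the other directions, $u_j$ is uniform on the sphere of their orthogonal complement, which has dimension $d'=d-r+1\ge d/2$. Choose an orthonormal basis of that complement measurably from the other directions. In this basis, let $\tau$ be $u_j^{\otimes k}$ with every entry having a repeated index set to zero. Then $\langle u_j^{\otimes k},\tau\rangle=|\tau|^2\le1$.

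In an orthonormal basis of symmetric tensors, the nonzero coordinates of $\tau$ are $\sqrt{k!}\prod_{i\in S}(u_j)_i$ for $|S|=k$. By sign symmetry they are conditionally orthogonal. Each has second moment $k!/\prod_{i=0}^{k-1}(d'+2i)$. Thus
$$\mathbb E[\tau\otimes\tau\mid j,u_{-j}]\preceq k!\,(2/d)^kI,\qquad\mathbb E|\tau|^2=\prod_{i=0}^{k-1}\frac{d'-i}{d'+2i}\ge1-\frac{3k^2}d.\tag{8}$$

**A narrow network has little linear response.** At $a_j=0$, the labels do not involve $u_j$, and so neither does $B$. Let $\Pi$ project onto $\mathcal V_{B,q}$ at this value of $B$. By (8),
$$\mathbb E|\Pi\tau|^2\le\Delta\,k!\,(2/d)^k.$$
The function $\dot f$ is a first variation at $B$, so $\nabla^k\dot f(q)\in\mathcal V_{B,q}$. By (1) and Cauchy–Schwarz,
$$\big|\mathbb E\langle\dot f,\mathcal H(\tau)\rangle\big|=\frac{|\mathbb E\langle\nabla^k\dot f(q),\Pi\tau\rangle|}{\sqrt{k!}}\le\sqrt{2^{kL}\cdot4D\cdot\Delta\,(2/d)^k}\le\sqrt{\frac{C_k^Lw}{d^{\bar k}}}.$$
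Since $\tau$ does not depend on the amplitudes, the first bound in (7) now gives
$$\sqrt{\mathcal R/\delta}\ge\mathbb E\langle H_{u_j}-\mathbb E_a\dot f,\mathcal H(\tau)\rangle\ge1-\frac{3k^2}d-\sqrt{\frac{C_k^Lw}{d^{\bar k}}}.\qquad\square$$

**Lemma 4.3 (Zipf amplitudes).** *The Zipf prior has $\delta_\nu(6^L/2)\ge1-6L/\log(r+1)$.*

Appendix A derives this from Markov's inequality for polynomials.

*Proof of Theorem 3.1(1).* If $C_k^L\le d^{\eta/2}$, the last two results give
$$\mathcal R\ge1-\frac{6L}{\log(r+1)}-\frac{6k^2}d-2d^{-\eta/4}.$$
For large $d$ this is at least $1-7L/\log d$. Otherwise $L>\eta\log d/(2\log C_k)$, and the claimed bound is nonpositive for large enough $C$. □

*Remark 4.4 (Heads and label access).* The proof uses only the form $z\mapsto B_\ell F_\ell(z)$ and the degree bounds. It applies unchanged to any number of linear attention heads. If feed-forward maps may read labels, it applies with $D=6^L$. Theorem 3.1(1) survives both changes.

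## 5 Learning the teacher with linear width

We prove Theorem 3.1(2). The network sorts the neurons into buckets according to their amplitudes and builds features from each bucket. This section analyzes an ideal population predictor. Appendix B implements it with finite context, and Appendix C proves part 3.

### 5.1 Separating the neurons

Put $\lambda_j=a_j^2$. We have $\mathbb E[h_k(z)^2z^2]=2k+1$ for standard Gaussian $z$. For $i\ne j$, the product $H_{u_i}H_{u_j}$ is orthogonal to all quadratics. Therefore
$$M:=\frac1{2k}\mathbb E_x\big[y^2(xx^\top-I)\big]=\sum_j\lambda_ju_ju_j^\top.\tag{9}$$
The filter $\Gamma=I-(I-M)^J$ vanishes on the complement of the teacher's span. Its eigenvalue $\gamma_j$ on $u_j$ satisfies
$$1-e^{-J\lambda_j}\le\gamma_j\le\min\{1,J\lambda_j\}.$$

Let $m$ be a power of two, to be chosen in terms of $k$ and $\varepsilon$. Put $K=mJ$ and
$$\kappa(\theta)=\frac1K\sum_{s=0}^{K-1}\cos s\theta.$$
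Write $\operatorname{avg}_\phi$ for the average over $2kK$ equally spaced angles. It integrates trigonometric polynomials of degree below $2kK$ exactly. Also $|\kappa|\le1$ everywhere, and $\kappa\ge1/2$ on $[-1/K,1/K]$. Consequently the following averages do not depend on $\theta$, and
$$\operatorname{avg}_\phi\kappa(\theta-\phi)^2\le\frac1K,\qquad c:=\operatorname{avg}_\phi\kappa(\theta-\phi)^{2k}\ge\frac{4^{-k}}{\pi K}.\tag{10}$$

Draw a probe $g\sim\mathcal N(0,I_d)$, to be stored in the weights. Put $g_j=u_j\cdot g$ and $\mu=\mathbb Eg_j^{2k}$. Define
$$v_\phi=\kappa(JM-\phi I)\,\Gamma g=\sum_j\kappa(J\lambda_j-\phi)\,\gamma_jg_j\,u_j,\qquad\hat f_g=\frac1{\mu c}\operatorname{avg}_\phi\,\langle f,H_{v_\phi}\rangle H_{v_\phi}.\tag{11}$$
The ideal predictor $\hat f$ is the average of $\hat f_g$ over $m$ independent probes. It uses $O(m^2J)$ features.

### 5.2 Why the buckets recover the teacher

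Constants $C$ in this subsection depend only on $k$. Write $\hat f_g=\sum_ja_jG_j$, where
$$G_j=\frac1{\mu c}\operatorname{avg}_\phi\,(u_j\cdot v_\phi)^kH_{v_\phi},$$
and let $\bar G_j$ be the average over probes. These functions do not depend on the signs of the amplitudes. Averaging over the signs gives
$$\mathbb E\|\hat f-f\|^2=\sum_j\mathbb E\big[\lambda_j\|\bar G_j-H_{u_j}\|^2\big].\tag{12}$$
By the definition of $c$, the coefficient of $G_j$ along $H_{u_j}$ is exactly $\gamma_j^{2k}g_j^{2k}/\mu$.

To bound the orthogonal remainder $G_j^\perp$, fix $\phi$ and put
$$\alpha=u_j\cdot v_\phi,\qquad\rho=|v_\phi|^2-\alpha^2=\sum_{i\ne j}\kappa(J\lambda_i-\phi)^2\gamma_i^2g_i^2.$$
The summands of $\rho$ are independent of one another and of $(\lambda_j,g_j)$. The densities of the $\lambda_i$ sum to at most $\lambda^{-2}$. Substituting $\theta=J\lambda$ and applying (10) on each period,
$$\mathbb E\rho\le J\int_0^\infty\kappa(\theta-\phi)^2\min\{1,\theta^{-2}\}\,d\theta\le\frac{7J}K=\frac7m.$$
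For $1\le s\le k$, the $s$th moment of each summand is at most $C$ times its mean. Expanding $\rho^s$ therefore gives $\mathbb E\rho^s\le C/m$.

The part of $\alpha^kH_{v_\phi}$ orthogonal to $H_{u_j}$ has squared norm $\alpha^{2k}\big((\alpha^2+\rho)^k-\alpha^{2k}\big)$. Given $\lambda_j$, its expectation is at most $C\gamma_j^{2k}\kappa(J\lambda_j-\phi)^{2k}/m$. Minkowski's inequality and (10) yield
$$\mathbb E\big[\|G_j^\perp\|^2\mid\lambda_j\big]\le\frac{C\gamma_j^{2k}}m\left(\frac{\operatorname{avg}_\phi|\kappa(J\lambda_j-\phi)|^k}{c}\right)^2\le\frac{C'\gamma_j^{2k}}m.$$
Averaging over probes preserves this bound and divides the variance of $g_j^{2k}$ by $m$. Hence
$$\mathbb E\big[\|\bar G_j-H_{u_j}\|^2\mid\lambda_j\big]\le(1-\gamma_j^{2k})^2+\frac{C\gamma_j^{2k}}m\le1-\Big(1-\frac Cm\Big)\gamma_j^{2k}.$$
Choose $m\ge C/\varepsilon$. Since $\gamma_j^{2k}\ge1-2ke^{-J\lambda_j}$, equation (12) gives
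$$V-\mathbb E\|\hat f-f\|^2\ge(1-\varepsilon)\int_1^J\big(1-2ke^{-J/t}\big)\frac{dt}t\ge(1-\varepsilon)(\log J-2k).\tag{13}$$

Appendix B implements this predictor with $O(\log J)$ blocks, width $O(d)$ and $n\ge d^{O(1)}$, at a loss of at most 2 in (13). Some fixed choice of probes does at least as well as the average. This proves Theorem 3.1(2). □

## 6 Other amplitude laws

### 6.1 A separation between consecutive depths

We prove Theorem 3.3. Here $f=aH_u$ and $k$ is odd. Let $T_N$ denote the Chebyshev polynomial of degree $N$, and set
$$N=4\cdot6^{L-1}>6^L/2.$$
We first construct a population network with $L+1$ blocks whose output is
$$\hat f=\Lambda\,a^{3k}\,T_N(a)\,H_u,\tag{14}$$
where $\Lambda$ is any prescribed constant.

**Block 1.** Use attention with $\mathsf a=\mathsf b=(1,y)$ and $\mathsf c=(y,1)$. Since $\mathbb Ey=0$, this writes a copy of $y$ and the scalar $s=a^2$.

**Block 2.** The feed-forward map forms $y^2$, $yx$ and
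$$\chi=T_4(a)=\big(\sqrt2(2s-1)-1\big)\big(\sqrt2(2s-1)+1\big).$$
Put $c_*=\mathbb E[zh_k(z)^3]$. This is positive, because $zh_k=\sqrt{k+1}\,h_{k+1}+\sqrt k\,h_{k-1}$ and $\mathbb E[h_k^2h_{2i}]>0$ for $0\le i\le k$. Use attention with
$$\mathsf a=\big(4(\chi+1),\ (y^2-s)/c_*\big),\qquad\mathsf b=(\chi-1,\ yx),\qquad\mathsf c=(\chi,\ x).$$
The matrix $\mathbb E[\mathsf a\mathsf b^\top]$ is block diagonal, since $\mathbb E[yx]=0$ and $\mathbb E[y^2-s]=0$. This one head therefore updates $\chi$ to $4\chi^3-3\chi$ and writes $t=a^3(u\cdot x)$.

**Later blocks.** Each feed-forward map adds $(2\chi+1)(\chi-1)$ to $\chi$, which applies $T_2$. Each attention except the last applies $T_3$ as above. After the feed-forward map of block $L+1$, we have $\chi=T_N(a)$.

In parallel, $\lceil\log_2k\rceil+1$ feed-forward maps compute the powers of $s$ and $t$ up to degree $2k$. One more forms the products $s^{3i}t^{k-2i}$. These are ready by block $\lceil\log_2k\rceil+4\le L+1$, and $a^{3k}H_u$ is a fixed linear combination of them. The last attention outputs that combination times $\Lambda\,\mathbb E\chi$. This proves (14) at width $2d+O(k)$.

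**The amplitude law.** The output (14) equals $f$ whenever
$$a^{3k-1}T_N(a)=1/\Lambda.$$
The left side is even and has $N$ simple nonzero roots. Also $T_N(0)=1$. As $\Lambda\to\infty$, the equation therefore has a solution converging to each of these roots, and a pair of solutions $\pm a_0\to0$.

Let $\nu$ be the symmetric law on these $N+2$ points for which $\tilde\nu=a^2\nu/\mathbb Ea^2$ gives total mass $1-\varepsilon/2$ to $\pm a_0$ and mass $\varepsilon/(2N)$ to each other point. The population risk of (14) is then zero.

An $L$-block network of finite width can compute an orthonormal basis $\mathsf b$ of the degree-$k$ Hermite space and output $\mathbb E_n[y\mathsf b^\top]\mathsf b$. Its population risk is also zero. This proves part 1.

**The lower bound.** Let $p(a)=aR(a)$ be an odd competitor in (4) with $D=6^L/2$. Then $R(0)=1$, $\deg R<N$, and its cost is $\int R^2\,d\tilde\nu$.

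If this cost is at most one, then $|R|\le\sqrt{2N/\varepsilon}$ at $N$ points that converge to distinct limits. Lagrange interpolation bounds the coefficients of all such $R$, uniformly for large $\Lambda$. Hence $R(\pm a_0)\to1$ uniformly. Fixing a large $\Lambda$ gives
$$\delta_\nu(6^L/2)\ge1-\varepsilon.$$
Proposition 4.2 now gives the bound $w\ge c\,d^{(k+1)/2}$.

For the exponential bound, note that all labels vanish at $a=0$. By Lemma 4.1, $\partial_a\hat f|_{a=0}$ lies in a function space of dimension at most $L(w+1)^2$ that is independent of $u$. Let $\Pi$ project onto it. Applying (6) to $\hat f-f$ gives
$$\mathcal R\ge(1-\varepsilon)\big(1-\mathbb E\|\Pi H_u\|^2\big).$$
Risk at most $1-2\varepsilon$ thus forces $\mathbb E\|\Pi H_u\|^2\ge\varepsilon$. On the other hand, let $u'$ be an independent copy of $u$. Cauchy–Schwarz for the Hilbert–Schmidt inner product gives
$$\mathbb E\|\Pi H_u\|^2\le\sqrt L\,(w+1)\sqrt{\mathbb E(u\cdot u')^{2k}},\qquad\mathbb E(u\cdot u')^{2k}=\prod_{i=1}^k\frac{2i-1}{d+2i-2}\le(3/4)^{\min\{k,d\}}.$$
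This proves part 2. □

### 6.2 Equal amplitudes and fast matrix multiplication

When $a=\pm1$, the polynomial $a-a^3$ shows that $\delta_\nu(3)=0$. Proposition 4.2 is then vacuous, and less width does suffice.

**Proposition 6.1.** *Let $k=3$, $r=\lfloor d/2\rfloor$ and $|a_j|=1$. For each fixed $\varepsilon>0$, four blocks of width $d^{2\omega/3+o(1)}$ reach risk $\varepsilon$ with sufficiently long context.*

The bound $\omega<2.376$ (Coppersmith & Winograd, 1990) gives width $O(d^{1.59})$. The bound $\omega\le9/4$ in the recent preprint of OpenAI (2026) would give $d^{3/2+o(1)}$.

*Proof.* Absorb the signs into the $u_j$. Let $b_j\in\mathbb R^m$ consist of the first $m$ coordinates of $u_j$, multiplied by $\sqrt{d/m}$. In the population network, block 1 copies the label and forms $x_ix_l$ for $i,l\le m$. Block 2 forms $yx$ and writes the $m\times m$ matrix
$$A(q)=\frac{d}{m\sqrt6}\Big(\mathbb E_x[x_ix_l\,y\,x^\top]q\Big)_{i,l\le m}=\sum_j(u_j\cdot q)\,b_jb_j^\top.$$
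Block 3 forms the $m^{\omega+o(1)}$ products of a bilinear matrix multiplication algorithm. The entries of $A^2$ are then linear forms in the features. Block 4 forms the $m^2$ products that sum to $\psi=\operatorname{tr}A^3$.

The last attention takes $\mathsf a=1+\psi$, $\mathsf b=(1,x)$ and $\mathsf c=(\psi,-x)/\sqrt6$. Since $\mathbb E\psi=0$, its output is
$$\frac{\psi(q)-\mathbb E[\psi x^\top]q}{\sqrt6}=\mathcal H(\hat T)(q),\qquad\hat T=\sum_{i,j,l}G_{ij}G_{jl}G_{li}\;u_i\otimes u_j\otimes u_l,$$
where $G_{ij}=b_i\cdot b_j$.

For fixed $s$, we have $\|G_{ii}-1\|_{L^s}=O(m^{-1/2})$, since $G_{ii}$ is a rescaled $\mathrm{Beta}(m/2,(d-m)/2)$ variable. For $i\ne j$, conditioning on $u_i$ leaves $u_j$ uniform on the sphere of $u_i^\perp$, so $\|G_{ij}\|_{L^s}=O(m^{-1/2})$. Group the triples by their number of distinct indices and use Hölder's inequality:
$$\mathbb E\Big|\hat T-\sum_ju_j^{\otimes3}\Big|^2=O\Big(\frac rm+\frac{r^2}{m^2}+\frac{r^3}{m^3}\Big).$$
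Divide by $V=r$ and take $m=\lceil C(\varepsilon)d^{2/3}\rceil$. □

## 7 Conclusion

For Hermite teachers of fixed degree at least three with Zipf amplitudes, a bilinear Transformer needs $\Theta(\log d)$ blocks to learn at linear width. Raising the width to $d^{\bar k-\eta}$ changes this depth by at most a constant factor. Separations between consecutive depths also occur at every sufficiently large depth, and they can be much larger than quadratic.

The lower bounds use the polynomial form of the architecture and do not cover softmax or normalization layers. The upper bounds establish that suitable weights exist and say nothing about training. The priors of Theorem 3.3 are designed for the separation, and we give no context-length bound there or in Proposition 6.1. For equal amplitudes, whether constant depth can reach linear width remains open.

## References

Anonymous. A depth–width separation for quadratic in-context learning with protected-label bilinear Transformers. Under review, ICLR 2027.

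W. Baur and V. Strassen. The complexity of partial derivatives. *Theoretical Computer Science*, 1983.

B. Bordelon, M. Letey, and C. Pehlevan. Theory of scaling laws for in-context regression: Depth, width, context and time. *ICLR*, 2026.

L. Chen, B. Peng, and H. Wu. Theoretical limitations of multi-layer Transformer. arXiv:2412.02975, 2024.

S. Chen and R. Meka. Learning polynomials in few relevant dimensions. *COLT*, 2020.

D. Coppersmith and S. Winograd. Matrix multiplication via arithmetic progressions. *Journal of Symbolic Computation*, 1990.

B. Efron and C. Stein. The jackknife estimate of variance. *Annals of Statistics*, 1981.

K. Gatmiry, N. Saunshi, S. Reddi, S. Jegelka, and S. Kumar. On the role of depth and looping for in-context learning with task diversity. arXiv:2410.21698, 2024.

H. Gu, Y. Xu, and L. Zdeborová. In-context learning of single-index targets: Comparing kernel and feature learners. arXiv:2610.01712, 2026.

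H. Hassanieh, P. Indyk, D. Katabi, and E. Price. Simple and practical algorithm for sparse Fourier transform. *SODA*, 2012.

S. Janson. *Gaussian Hilbert Spaces*. Cambridge University Press, 1997.

A. Kitaev. Quantum measurements and the Abelian stabilizer problem. arXiv:quant-ph/9511026, 1995.

K. Oko, Y. Song, T. Suzuki, and D. Wu. Pretrained transformer efficiently learns low-dimensional target functions in-context. *NeurIPS*, 2024.

OpenAI. An upper bound of 9/4 for the matrix multiplication exponent. Preprint, github.com/openai/math, 2026.

Y. Ren, E. Nichani, D. Wu, and J. D. Lee. Emergence and scaling laws in SGD learning of shallow neural networks. arXiv:2504.19983, 2025.

A. Roy and S. Karmakar. Executing causal structure learning with linear-attention Transformers. arXiv:2610.10395, 2026.

H. Sun, A. Jadbabaie, and N. Azizan. On the role of Transformer feed-forward layers in nonlinear in-context learning. *ALT*, 2026.

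M. Telgarsky. Benefits of depth in neural networks. *COLT*, 2016.

A. Yang, M. Cadilhac, and D. Chiang. Knee-deep in C-RASP: A Transformer depth hierarchy. arXiv:2506.16055, 2025.

## A Proof of Lemma 4.3

Put $D=6^L/2$. An odd competitor in (4) has the form $p(a)=aR(a^2)$, with $R(0)=1$ and $\deg R\le D/2$. Its cost is $I/V$, where
$$I=\int_{1/(r+1)}^1R(\lambda)^2\,\frac{d\lambda}\lambda.$$
We show that $I\ge V-\log(4D^3)-1$. This suffices, because $\log(4D^3)+1\le6L$. Put $\lambda_0=1/(4D^3)$. The claim is trivial unless $\lambda_0>1/(r+1)$.

Let $A=\max_{[0,1]}|R|$. Markov's inequality gives $\max_{[0,1]}|R'|\le2(\deg R)^2A\le D^2A$. Hence $R^2\ge2R-1\ge1-2D^2A\lambda$, and
$$\int_{1/(r+1)}^{\lambda_0}R^2\,\frac{d\lambda}\lambda\ge V-\log(4D^3)-\frac A{2D}.$$
The derivative bound also gives an interval of length $1/(2D^2)$ in $[0,1]$ on which $|R|\ge A/2$. At least half of this interval lies above $1/(4D^2)\ge\lambda_0$. That half contributes at least $A^2/(16D^2)$ to $I$. Finally,
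$$\frac{A^2}{16D^2}-\frac A{2D}\ge-1.\qquad\square$$

## B Implementation of the linear-width predictor

Constants in this appendix may depend on $k$ and $\varepsilon$.

### B.1 The population circuit

Say that a register *holds* a matrix $A$ if every token, including the query, stores $Ax$ for its own input $x$. If two registers hold $A$ and a $d\times d$ matrix $A'$, one attention writes
$$\mathbb E[(Ax)x^\top]\,A'x=AA'x.$$
A matrix product therefore costs $O(1)$ blocks, and workspace can be reused. Complex matrices are held as real and imaginary parts.

Let $N$ be a power of two, chosen below. The circuit has five stages.

1. Copy $y$ and form $yx$. Compute $\mathbb E[(yx)(yx)^\top]x$ and $\mathbb E[y^2]x$. By (9), this gives a register holding $M$.
2. Compute $\Gamma$ and $W=(I+\mathrm iJM/N)^N$ by repeated squaring.
3. For each probe, compute the rows $g^\top\Gamma W^s$ for $0\le s<K$ by doubling. At step $l=0,1,\dots$, multiply the existing rows by $W^{2^l}$, append the results, and square $W^{2^l}$.
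4. Fixed linear combinations now give $\tilde v_\phi\cdot x$, where
$$\tilde v_\phi=\operatorname{Re}\frac1K\sum_{s<K}e^{-\mathrm is\phi}W^s\Gamma g.$$
Compute $|\tilde v_\phi|^2=\mathbb E(\tilde v_\phi\cdot x)^2$ and then $H_{\tilde v_\phi}$, for all angles and probes in parallel.
5. One attention outputs the average of $(\mu c)^{-1}\mathbb E[yH_{\tilde v_\phi}]\,H_{\tilde v_\phi}(q)$ over angles and probes.

The width is $O(d+mK)=O(d)$ and the depth is $O(\log(KN))$.

### B.2 Approximating the exponential

Assume $\xi:=KJ^2/N\le1$. Since $|1+\mathrm it-e^{\mathrm it}|\le t^2/2$, for $s<K$ we have
$$\|W^s-e^{\mathrm isJM}\|_{\rm op}\le\big(1+J^2/(2N^2)\big)^{KN}-1\le\xi.$$
Thus $|\tilde v_\phi-v_\phi|\le\xi|\Gamma g|$, while $|v_\phi|\le|\Gamma g|$. The sum $|\Gamma g|^2=\sum_j\gamma_j^2g_j^2$ has mean at most $2J$. Expanding as for $\rho$ shows that its $s$th moment is $O_s(J^s)$.

Put $T(v)=\langle f,H_v\rangle=\sum_ja_j(u_j\cdot v)^k$. Since $|a_j|\le1$, we have $|T(v)|\le|v|^k$ and $|\nabla T(v)|\le k|v|^{k-1}$. The left side of (13) is the expectation of
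$$2\langle f,\hat f\rangle-\|\hat f\|^2=\frac2{\mu c}\operatorname{avg}_vT(v)^2-\frac1{(\mu c)^2}\operatorname{avg}_{v,v'}T(v)\,T(v')\,(v\cdot v')^k,$$
where the averages range over all angles and probes. Since $1/c=O(K)$, replacing $v$ by $\tilde v$ changes this expectation by $O(\xi K^2J^{2k})$. Taking $N=K^C$ for a large integer $C$ makes the change at most one. The depth is then $O(\log J)$.

### B.3 Finite context

Let $\zeta$ be the largest error among the empirical moments of input monomials of degree at most $2k+2$. Each error is a polynomial of that degree with variance $O(1/n)$. Hypercontractivity therefore gives
$$\|\zeta\|_{L^s}\le(sd)^C/\sqrt n\qquad(s\ge2).\tag{15}$$

With finite context, each matrix register still holds one matrix common to all tokens. Stage 1 produces the empirical version $\hat M$ of $M$. Each product inserts the empirical covariance $\hat\Sigma$ between its factors. Both $\|\hat M-M\|_{\rm op}$ and $\|\hat\Sigma-I\|_{\rm op}$ are at most $Z:=d^C\zeta$.

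Unroll the squarings. Each matrix replacing $\Gamma W^s$ is a difference of two products of at most $P=d^{O(1)}$ factors. Every factor is one of
$$\hat\Sigma,\qquad I-\hat M,\qquad I+\mathrm iJ\hat M/N.$$
The population versions of the first two have norm at most one. That of the third has norm at most $1+J^2/(2N^2)$, and it occurs at most $KN$ times. The product of these bounds is at most 2. The computed vectors $\hat v_\phi$ therefore satisfy
$$|\hat v_\phi-\tilde v_\phi|\le4\big((1+Z)^P-1\big)|g|\le4PZ(1+Z)^P|g|.$$
For fixed $s$, Hölder's inequality gives
$$\|PZ(1+Z)^P\|_{L^s}\le P\,\|Z\|_{L^{2s}}\big(1+\|Z\|_{L^{2sP}}\big)^P.$$
By (15), this is smaller than any prescribed inverse power of $d$ once $n$ exceeds a large enough power of $d$.

Stages 4 and 5 evaluate a polynomial of bounded degree in $q$, the vectors $\hat v_\phi$, and the empirical moments controlled by $\zeta$. The absolute values of its coefficients sum to $d^{O(1)}$, uniformly over the task. Another application of Hölder's inequality shows that, for $n\ge d^{C'}$, the output is within $1/d$ of the population output in $L^2$ over all the randomness.

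The population error has norm $O(\sqrt{\log d})$. For large $d$, the mean squared error therefore changes by at most one. □

## C The constant-depth wide construction

We apply the matrix–vector construction of Anonymous (2027) to tensor powers. Since $\mathbb E_x[H_u(x)\,x^{\otimes k}]=\sqrt{k!}\,u^{\otimes k}$, the estimator
$$\hat f(q)=\frac{1}{\sqrt{k!}}\,\mathbb E_n\big[y\,H_x(q)\big]$$
is unbiased for every teacher. Its mean squared error is at most $\mathbb E[f(x)^2|x|^{2k}]/(k!\,n)$. By Cauchy–Schwarz and hypercontractivity, this is $O_k(Vd^k/n)$.

The kernel $H_x(q)$ is a fixed combination of the terms $|x|^{2i}(x\cdot q)^{k-2i}$. Write $k-2i=b+b'$ with $0\le b,b'\le\bar k$. Then
$$\mathbb E_n\big[y|x|^{2i}(x\cdot q)^{k-2i}\big]=(q^{\otimes b})^\top\,\mathbb E_n\big[y|x|^{2i}x^{\otimes b}(x^{\otimes b'})^\top\big]\,q^{\otimes b'}.$$
After copying the label, feed-forward maps form the tensor powers and the weighted values. One attention applies the empirical matrix to $q^{\otimes b'}$. One feed-forward map multiplies the result coordinatewise by $q^{\otimes b}$. Summing over coordinates and over $i$ gives the estimator with $O_k(1)$ blocks and width $O_k(d^{\bar k})$. This proves Theorem 3.1(3). □
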